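# ESTIMATING LOCAL CORRELATION FROM DAILY HIGHS AND LOWS: A RATE THAT DEPENDS ON THE CORRELATION

Claude

*Autonomous unpublished manuscript*

Suppose that the log prices of $d\ge2$ assets follow a uniformly elliptic diffusion whose unknown coefficients are bounded and Hölder of order $s\in(0,1)$. For $n$ days we see only the opening, high, low and closing price of each asset. If the openings have Hölder conditional densities and keep returning near a given point, we estimate the local correlation $\rho$ there at the rate $n^{-s/(2s+d+\kappa)}$, where $\kappa=\pi/\arccos(-|\rho|)\in(1,2]$. Up to logarithms, this is optimal if $d\ge3$, or if $d=2$ and $|\rho|\le1/\sqrt2$. With opening and closing prices alone, the exponent cannot exceed $s/(2s+d+4)$. We also show that highs and lows remove aliasing for elliptic diffusions with locally Hölder coefficients.

**1. Introduction.** Daily highs and lows have been used to estimate volatility since Parkinson (1980) and Garman and Klass (1980). Correlation is harder, because the extremes of different assets occur at different, unrecorded times. Brandt and Diebold (2006) get around this for currencies by using cross rates. Rogers and Zhou (2008) do without such data, and find a quadratic estimator of a constant covariance which gains a constant factor over the open–close estimator. Related estimators are applied to short intraday intervals by Simsek (2025). Rogers and Zhou leave nonconstant coefficients aside, and end by doubting that ranges offer any decisive advantage.

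We take up the nonconstant case, with daily data. Drifts, volatilities and correlations will be unknown functions of the prices, as in the local correlation models used for basket options. This is a problem of low-frequency inference for diffusions, which has mostly been studied without extremes. Gobet, Hoffmann and Reiss (2004) found the minimax rates in one dimension. In higher dimensions, Nickl (2024) and Alberti et al. (2024) obtain consistency and polynomial rates for reflected diffusions with generator $\nabla\cdot(f\nabla)$. There $f$ is scalar, so the local correlation is zero. For general multivariate diffusions, the daily transition law need not even determine the coefficients. This is the aliasing problem of Phillips (1973) and Hansen and Sargent (1983).

We shall see that in this setting highs and lows change the *rate* of convergence. The useful days are those on which two assets both open very near an extreme. Their frequency obeys a power law whose exponent depends on the local correlation and on nothing else. In Section 2, we turn this into an estimator, with no need to estimate volatilities or drifts. In Section 3, we show that no other use of the data has a better exponent, except possibly when $d=2$ and $|\rho|>1/\sqrt2$. We also show that open–close data have a strictly worse exponent at every $\rho$. Section 4 deals with aliasing.

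**2. Estimating local correlation.** Within a day, the log price $X\in\mathbb R^d$ has generator
$$\mathcal A=\tfrac12\sum_{i,j}a_{ij}(x)\partial_i\partial_j+\sum_i b_i(x)\partial_i .$$
Fix $s\in(0,1)$ and $K>1$. Let $\mathcal D$ be the set of $(a,b)$ with $K^{-1}I\le a\le KI$, $|b|\le K$, and $s$-Hölder constants at most $K$. Put $\rho(x)=a_{12}/\sqrt{a_{11}a_{22}}$. We lose nothing by taking the target to be $\rho\equiv\rho(0)$.

On day $k$, the diffusion starts from the opening $O_k$ and runs for unit time. We record $O_k$, the close $S_k$, and the coordinatewise maxima $H_k$ and minima $L_k$. We use two assumptions on the openings.

(A1) Given the earlier days, $O_k$ has a density $f_k$ whose supremum and $s$-Hölder constant are at most $K$. It is a fixed function of the earlier openings and closes, the same for all $(a,b)$.

(A2) $P\big(\sum_{k\le n}f_k(0)\ge n/K\big)\to1$.

The first holds if each opening is the previous close plus an independent overnight move with such a density. The second is a recurrence condition. For i.i.d. openings satisfying (A1) with $f_1(0)\ge1/K$, it holds throughout $\mathcal D$.

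Write $x'=(x_3,\dots,x_d)$, to be ignored if $d=2$. For a bandwidth $\delta$ and $r\in\{\delta,2\delta\}$, set
$$N^+(r)=\frac1{r^2}\sum_k 1_{\{|O_k'|_\infty\le\delta\}}\int_{[0,\delta]^2}1_{\{H_k^i\le h_i\le O_k^i+r,\ i=1,2\}}\,dh .$$
Define $N^-(r)$ in the same way after changing the sign of the second log price, so that $(O^2_k,H^2_k)$ becomes $(-O^2_k,-L^2_k)$. Choose the sign for which $N^\pm(\delta)$ is larger, and let
$$\hat\rho(\delta)=\mp\cos\frac{\pi}{\max\{1,\log_2(N^\pm(2\delta)/N^\pm(\delta))\}},\tag{1}$$
or $0$ if $N^\pm(\delta)=0$. Write
$$\kappa(\rho)=\pi/\arccos(-\rho).$$
Compute a pilot $\tilde\rho$ by (1) from the first $n_1=\lfloor\sqrt n\rfloor$ days, with $\delta=n_1^{-1/(2s+d+2)}$. Let $\hat\rho_n$ be (1) computed from the remaining days, with $\delta=n^{-1/(2s+d+\kappa(|\tilde\rho|))}$.

THEOREM 1. *Under* (A1),
$$\hat\rho_n-\rho=O_P\big(n^{-s/(2s+d+\kappa(|\rho|))}\big),$$
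*uniformly over any subset of $\mathcal D$ on which* (A2) *holds uniformly.*

REMARK. Estimating an exponent from two thresholds is familiar in extreme value theory; see Pickands (1975). The exponent here belongs to Brownian motion in a wedge, as in Spitzer (1958), Iyengar (1985) and Rogers and Shepp (2006).

We recall the facts needed. For two standard Brownian motions with correlation $\rho$, put $\theta=\arccos(-\rho)$ and $\kappa=\pi/\theta>1$. The map $w=(z_1+z_2e^{i\theta})/\sin\theta$ turns them into planar Brownian motion, and the positive quadrant into the wedge $0<\omega<\theta$, where $\omega=\arg w$. The killed transition density in the wedge is
$$p_t(w,\tilde w)=\frac2{\theta t}e^{-(|w|^2+|\tilde w|^2)/2t}\sum_{m\ge1}I_{m\kappa}\Big(\frac{|w||\tilde w|}t\Big)\sin m\kappa\omega\,\sin m\kappa\tilde\omega .\tag{2}$$
The harmonic function $U(z)=\operatorname{Im}w^\kappa$ satisfies
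$$U\asymp z_1z_2|z|^{\kappa-2},\qquad \partial_iU\asymp U/z_i,\qquad\partial_1\partial_2U\asymp U/(z_1z_2).\tag{3}$$
Indeed, the angular factors of $\partial_1U$, $\partial_2U$ and $\partial_1\partial_2U$ are $\sin(\kappa-1)\omega$, $\sin(\theta+(\kappa-1)\omega)$ and $\sin(\theta+(\kappa-2)\omega)$.

The next lemma is a corner expansion in the manner of Kondrat'ev (1967), proved by the iteration of Caffarelli (1989). Constants in this section depend only on $d,s,K$.

LEMMA 1. *Let $(a,b)\in\mathcal D$, $h\in\mathbb R^2$ and $p=(h,x')$, and let $\kappa$ and $U$ correspond to $\rho(p)$. There is $c(p)\in[1/C,C]$ such that, for small $z\in[0,\infty)^2$,*
$$P_{(h-z,x')}\Big(\max_{t\le1}X^i_t\le h_i,\ i=1,2\Big)=c(p)\,U\Big(\frac{z_1}{\sqrt{a_{11}(p)}},\frac{z_2}{\sqrt{a_{22}(p)}}\Big)+O(|z|^{\kappa+s}).$$

PROOF. After an affine change of variables, $p=0$, $a(0)=I$, and the domain $W$ is the wedge times $\mathbb R^{d-2}$. Let $u(t,x)$ be the probability of staying in $W$ for time $t$, so that $\partial_tu=\mathcal Au$. Put $Z_r=(1-r^2,1]\times\{x\in W:|x|<r\}$ and $u_r=\sup_{Z_r}u$.

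*Freezing the coefficients.* As $W$ is convex, the usual half-space barrier gives
$$u\le Cu_r\operatorname{dist}(x,\partial W)/r\quad\text{on }Z_{3r/4}.\tag{4}$$
Interior Schauder estimates then give $|(\partial_t-\frac12\Delta)u|\le Cu_rr^{s-1}/\operatorname{dist}(x,\partial W)$ on $Z_{r/2}$. [For these standard estimates, see Lieberman (1996).] Let $v$ solve the heat equation in $Z_{r/2}$ with the boundary values of $u$. For a linear Brownian motion $B$ killed on leaving $(0,r)$, we have $E\int dt/B_t\le2r$. Applying this to the distance from each of the two bounding hyperplanes gives
$$|u-v|\le Cr^su_r.\tag{5}$$

*Constant coefficients.* Suppose $v$ solves the heat equation in $Z_1$, vanishes on $\partial W$, and $|v|\le1$. We claim that for some $|c|\le C$,
$$|v-cU|\le C\lambda^{\kappa+1}\quad\text{on }Z_\lambda,\quad\lambda\le1/4.\tag{6}$$
Multiply $v$ by a cutoff equal to $1$ on $Z_{1/2}$ and $0$ off $Z_{3/4}$. The product is the heat potential of a source supported off $Z_{1/2}$. The source is bounded, by (4) and interior estimates. The kernel is (2) times a Gaussian in the other variables. On $Z_\lambda$, uniformly in the source point, its first term is $U$ times a Lipschitz function, and the other terms sum to $O(\lambda^{2\kappa})$. This proves (6).

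*Iteration.* Let $r_j=\lambda^jr_0$, $c_0=0$ and $e_j=r_j^{-\kappa-s}\sup_{Z_{r_j}}|u-c_jU|$. Applying (5), and then (6) to $v-c_jU$, produces $c_{j+1}$ with
$$|c_{j+1}-c_j|\le Cr_j^se_j,\qquad e_{j+1}\le C\lambda^{1-s}e_j+C\lambda^{-\kappa-s}(|c_j|+r_j^se_j).$$
Choose $\lambda$, and then $r_0$, so small that $e_{j+1}\le e_j/2+C'|c_j|$. Then $\max(e_j,2C'|c_j|)$ grows by a factor at most $1+Cr_j^s$ at step $j$, and so stays bounded. Hence $c_j=c(p)+O(r_j^s)$, which gives the expansion.

*Positivity.* Put $\gamma=s/(4\kappa)$, $\psi=U+U^{1+\gamma}-|x|^{2\kappa}$ and $\Lambda=|w|^{2\kappa-2}/U$. Note that $\Lambda\ge\max(|w|^{\kappa-2},U^{1-2/\kappa})$. On $\Omega=\{x\in W:\psi>0,\ |x|<r_*\}$ we have $|x|^{2\kappa}\le2U$, and therefore
$$|\mathcal AU|\le C|x|^s|w|^{\kappa-2}\le CU^{2\gamma}\Lambda,\qquad\big|\mathcal A|x|^{2\kappa}\big|\le CU^{1/\kappa}\Lambda .$$
The gradient term in $\mathcal AU^{1+\gamma}$ is at least $cU^\gamma\Lambda$. So $\mathcal A\psi\ge0$ on $\Omega$ if $r_*$ is small. By optional stopping, $X$ leaves $\Omega$ through the sphere with probability at least $c\psi(x)$. There $U\ge r_*^{2\kappa}/2$, so $X$ survives a further unit of time with probability at least $c$. Thus $u(1,x)\ge c\psi(x)$. Letting $x\to0$ along the bisector of the wedge gives $c(p)\ge1/C$. □

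PROOF OF THEOREM 1. First take $\delta$ small and deterministic. Let $\mu^\pm(r)$ be the sum of the conditional means, given the earlier days, of the terms of $N^\pm(r)$. By Lemma 1 and (A1),
$$\mu^+(r)=\Big(\sum_kf_k(0)+O(n\delta^s)\Big)\int_{[0,\delta]^2\times[-\delta,\delta]^{d-2}}\tilde c(p)\,r^{\kappa(\rho(p))}\,dp,$$
where $\tilde c(p)\asymp1$ does not depend on $r$. The same holds for $\mu^-$ with $-\rho$, and $\rho(p)=\rho+O(\delta^s)$. So on the event $F=\{\sum f_k(0)\ge n/(2K)\}$,
$$\mu^\pm(\delta)\asymp n\delta^{d+\kappa(\pm\rho)},\qquad\mu^\pm(2\delta)/\mu^\pm(\delta)=2^{\kappa(\pm\rho)}+O(\delta^s).$$

Let $D$ be the largest of the four errors $|N^\pm(r)-\mu^\pm(r)|$, and let $\mu_*=\max_\pm\mu^\pm(\delta)$. The terms of $N^\pm(r)$ lie in $[0,1]$, so martingale orthogonality gives $ED^2\le Cn\delta^{d+\kappa(|\rho|)}$. If $D\le\mu_*/4$, the chosen sign has $\mu^\pm(\delta)\ge\mu_*/2$. Since (1) is a Lipschitz function of the ratio, on $F$ we get $|\hat\rho(\delta)-\rho|\le C(\delta^s+D/\mu_*)$. This is trivial if $D>\mu_*/4$. Hence
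$$E\big[(\hat\rho(\delta)-\rho)^2;F\big]\le C\big(\delta^{2s}+n^{-1}\delta^{-d-\kappa(|\rho|)}\big).\tag{7}$$

In particular, $|\tilde\rho-\rho|\le1/\log n$ with probability tending to one. The second bandwidth is then within a constant factor of $n^{-1/(2s+d+\kappa(|\rho|))}$. Apply (7) to the remaining days, conditionally on the first $n_1$. □

**3. Lower bounds.** Fix $\rho_0\in(-1,1)$, suppose that $K>1/(1-|\rho_0|)$, and throughout this section put
$$\kappa=\kappa(|\rho_0|)\in(1,2],\qquad\nu=\min\{\kappa,\ d+4\kappa-6\}.$$
Thus $\nu=\kappa$ if $d\ge3$, or if $d=2$ and $|\rho_0|\le1/\sqrt2$. Let $\mathcal D_n$ consist of the members of $\mathcal D$ with $b=0$ and $|\rho-\rho_0|\le1/\log n$.

THEOREM 2. *Assume* (A1). *There is $C$ such that every sequence of estimators $T_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal D_n}P\big(|T_n-\rho|\ge n^{-s/(2s+d+\nu)}(\log n)^{-C}\big)\ge\tfrac12 .$$
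*If $T_n$ uses only openings and closes, the same holds with $4$ in place of $\nu$.*

REMARK. Suppose that (A2) also holds uniformly on $\mathcal D$. Then Theorems 1 and 2 give the local minimax exponent whenever $\nu=\kappa$. Taking $\rho_0=0$ shows that the minimax exponent over all of $\mathcal D$ is $s/(2s+d+2)$, for every $d\ge2$.

We compare two models. Under $P$, the coordinates are standard Brownian motions, the first two with correlation $\rho_0$ and the others independent. Let $\sigma$ be their covariance matrix. Take a smooth $\phi$, supported in the unit ball and equal to $-x_1x_2$ near $0$, and put
$$B_{11}=\partial_2^2\phi,\qquad B_{22}=\partial_1^2\phi,\qquad B_{12}=B_{21}=-\partial_1\partial_2\phi,$$
with all other entries zero. Under $Q$, we take $b=0$ and $a(x)=\sigma+\varepsilon B(x/\delta)$, where $0<\varepsilon\le\delta^s$ and $\delta$ is small. Then $\rho(0)=\rho_0+\varepsilon$. Write $\mathcal K$ for the difference of the generators.

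The point of this choice is that $\operatorname{div}B=0$. So under $Q$, as under $P$, the process is both a martingale and reversible with respect to Lebesgue measure.

Put $\ell=\log(1/\delta)$. The symbol $\lesssim$ hides a factor $C\ell^C$, and *negligible* means $O(\delta^q)$ for every $q$. Constants may now depend on $\rho_0$ and $q$. Let $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

PROPOSITION 1. *If the opening has density at most $K$, then for one day,*
$$\mathsf h^2(O,H,L,S)\lesssim\varepsilon^2\delta^{d+\nu}+\delta^{d+7},\qquad\mathsf h^2(O,S)\lesssim\varepsilon^2\delta^{d+4}+\delta^{d+7}.$$

PROOF OF THEOREM 2. Take $\varepsilon=c\delta^s$, with $c$ so small that $Q$ belongs to $\mathcal D$. Take $\delta^{2s+d+\nu}=n^{-1}(\log n)^{-C}$ with $C$ large. Then $\mathsf h^2=o(1/n)$ for each day, uniformly given the past. So the Hellinger affinity of the two $n$-day laws tends to one, while their correlations differ by $\varepsilon$. Le Cam's two-point argument finishes the proof. The second assertion follows in the same way. □

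To prove Proposition 1, we first consider highs alone. Let $M_t$ be the vector of running maxima, and put
$$Y_t=(X_t,M_t),\qquad V^g(\tau,x,h)=E^P[g(Y_\tau)\mid Y_0=(x,h)].$$
Everything below holds for either sign of $\rho_0$, because $\kappa(\rho_0)\ge\kappa$. In particular, the bound $u_r\le Cr^\kappa$ from the proof of Lemma 1, together with (4), the reflection principle and scaling, gives
$$P_0(M^1_t\le r_1,\ M_t^2\le r_2)\le C\Big(1\wedge\frac{r_1}{\sqrt t}\Big)\Big(1\wedge\frac{r_2}{\sqrt t}\Big)^{\kappa-1},\qquad r_1\le r_2\le\infty.\tag{8}$$

We also use the law of one Brownian coordinate and its maximum. Started from $(x,h)$, the pair has at time $T$ the densities
$$k^0=\varphi_T(y-x)\big(1-e^{-2(h-x)(h-y)/T}\big),\qquad k^1=\frac{2(2m-x-y)}T\,\varphi_T(2m-x-y)\tag{9}$$
at $(y,m)$, on $\{m=h\}$ and $\{m>h\}$ respectively. Here $\varphi_T$ is the $N(0,T)$ density.

LEMMA 2. *Let $0\le g\le1$, $\lambda\ge1$, and $0<r_i\le(h_i-x_i)\wedge\sqrt\tau$ for $i=1,2$. Then, for $i,j\le2$,*
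$$|\partial_{x_i}\partial_{x_j}V^g|\le\frac{C\lambda^4}{r_1r_2}V^g+\frac{Ce^{-c\lambda^2}}{(r_1\wedge r_2)^2}.$$

PROOF. Conditioning on the other coordinates reduces us to $d=2$. Suppose $r_1\le r_2$, and put $T=r_2^2/\lambda^2$. Define $V^\circ$ like $V^g$, but without updating $M^2$ until the remaining time is $\tau-T$. For remaining times in $[\tau-T,\tau]$ and points within $r_1/2$ of $x$, the difference $V^g-V^\circ$ solves the heat equation of $P$ and is at most $Ce^{-c\lambda^2}$ in size. By interior estimates, its second derivatives are covered by the last term.

Write $X^2=\rho_0X^1+(1-\rho_0^2)^{1/2}X^\perp$. The kernel defining $V^\circ$ is (9) times a Gaussian for $X^\perp$. If $D$ is the oscillation of the path over time $T$, differentiation of (9) gives, for either $k$,
$$|\partial_xk|\le Ck\,(1/r_1+D/T),\qquad|\partial_x^2k|=2|\partial_Tk|\le Ck\,(1/T+D^2/T^2).$$
So every second derivative of the product kernel is at most the kernel times $C(1+D^2/T)T^{-1/2}(T^{-1/2}+1/r_1)$. Now split according to whether $D\le\lambda\sqrt T$. □

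For $\eta>0$, put $\Gamma(\tau,z)=\prod_{i=1,2}\big((z_i\vee\eta)\wedge\sqrt\tau\big)^{-1}$.

LEMMA 3. *Fix $q$. The following hold uniformly in the starting point $X_0=M_0$.*

(i) *For $\delta^q\le T\le1$ and $0\le g\le1$,*
$$E^Qg(Y_T)\le(1+\delta^{s/2})E^Pg(Y_T)+C\delta^q .$$

(ii) *There are positive powers $\eta\le\tau_0$ of $\delta$ such that, for $|g|\le1$,*
$$|E^Qg(Y_1)-E^Pg(Y_1)|\le C\varepsilon\ell^4E^P\big[|g(Y_1)|\,G\big]+C\delta^q,$$
*where*
$$G=\int_{\eta^3}^{1-\tau_0}1_{\{|X_t|\le\delta\}}\Gamma(1-t,M_1-X_t)\,dt .$$

PROOF. Let $\tau_0$ be a sufficiently high power of $\delta$, and $\eta=\tau_0^{6/(\kappa-1)}$. It suffices to treat smooth $g$ of compact support.

*Drawdowns.* Put $\chi=(3-\kappa)/4<1/2$. Then
$$Q(M^i_t-X^i_t\le y)\le2(y^2/t)^\chi.\tag{10}$$
To see this, write $2\chi=(1-e_0)/(1+e_0)$, and note that $|a_{ii}-1|\le e_0$ for small $\delta$. With $v=y^2+t-u$, Itô's formula shows that
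$$v^{-\chi}\exp\{-(M^i_u-X^i_u)^2/(2(1+e_0)v)\}$$
is a supermartingale in $u$. This gives (10).

*The last instant.* Replacing $Q$ by $P$ during $[T-\tau_0,T]$ changes the law of $Y_T$ by at most $C\tau_0^c$ in total variation. Indeed, by (10), all drawdowns at time $T-\sqrt{\tau_0}$ exceed $\tau_0^{1/6}$, except with probability $C\tau_0^c$. The maxima then stay fixed, except with negligible probability. It remains to compare the transition kernels $Q_{\sqrt{\tau_0}}$ and $Q_{\sqrt{\tau_0}-\tau_0}P_{\tau_0}$ of $X$. The generator of $Q$ is in divergence form. So by the Nash–Aronson estimates [Stroock (1988)], its kernel has Gaussian bounds and is Hölder continuous in space and time on the parabolic scale, uniformly in $\delta$. The two kernels therefore differ by at most $C\tau_0^c$ in $L^1$.

*The perturbation.* Write $\tau=T-t\ge\tau_0$ and $\Gamma_t(y,m)=\Gamma(\tau,m-X_t)$. We claim that, for $|g|\le1$,
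$$|\mathcal KV^g(\tau,Y_t)|\le C\varepsilon\ell^4\,1_{\{|X_t|\le\delta\}}V^{|g|\Gamma_t}(\tau,Y_t)+R_t,\qquad E^Q\!\int_0^{T-\tau_0}\!R_t\,dt\le C\tau_0,\tag{11}$$
where $R_t$ does not depend on $g$.

Fix the state $(x,h)$ with $x<h$, and take $g\ge0$. Split $g=\sum_rg_r$, where $r_i=2^{-j_i}\sqrt\tau$, $j_i\ge0$, and $g_r$ is supported on $r_i<m_i-x_i\le2r_i$ for $i=1,2$. The upper limit is omitted if $j_i=0$. Replacing $h_i$ by $h_i\vee(x_i+r_i)$ does not change $V^{g_r}$ near $x$. So Lemma 2 applies to $g_r$, and we use it with $\lambda=\ell+\log(1/(r_1\wedge r_2))$.

The exponential terms have negligible sum. The terms with $r_1\wedge r_2\ge\eta$ give the first part of (11). If $r_1<\eta$ and $r_1\le r_2$, then (8) gives
$$V^{g_r}/(r_1r_2)\le C\tau_0^{-1}r_1^{\kappa-2}1_{\{h_1-x_1\le2r_1\}} .$$
By (10), the total expected time integral of such terms is at most
$$C\tau_0^{-1}\sum_{y\text{ dyadic},\ y\le4\eta}y^{(\kappa-1)/2}\log^5(1/y)\le C\tau_0 .$$
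The case $r_2<r_1$ is symmetric, so (11) holds.

*Itô's formula.* We have $V^g=E^P_0\,g(x+X_\tau,h\vee(x+M_\tau))$, and each $M^i_\tau$ has a bounded density. So $\nabla_xV^g$ is Lipschitz, and $\partial_{h_i}V^g=O(h_i-x_i)$. Also $V^g$ solves the heat equation of $P$ on $\{x<h\}$. Apply Itô's formula with $M_t$ shifted upward slightly, and let the shift tend to zero. This shows that
$$V^g(T-t,Y_t)-\int_0^t\mathcal KV^g(T-u,Y_u)\,du,\qquad t\le T-\tau_0,\tag{12}$$
is a $Q$-martingale.

*Proof of* (i). We discount the test function, putting $g_t(y,m)=g(y,m)e^{-A_t(m)}$ with
$$A_t(m)=C_1\varepsilon\ell^4\int_0^t\Big(\frac1{T-u}+\sum_{i=1,2}\frac1{(m_i-X^i_u)^2+\eta^2}\Big)du .$$
By (12), linearity in $g$ and Fubini's theorem, $V^{g_t}(T-t,Y_t)$ has drift $\mathcal KV^{g_t}-V^{g_t\dot A_t}$. By (11), this is at most $R_t$ if $C_1$ is large. Now $A_t(m)$ decreases in $m\ge M_t$. So at $t=T-\tau_0$,
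$$E^Q\big[e^{-A_t(M_t)}V^g(\tau_0,Y_t)\big]\le E^Pg(Y_T)+C\tau_0 .$$

In view of the step on the last instant, it remains to show that $A_t(M_t)\le C\varepsilon\ell^7$ outside a negligible event. For a fixed level $m$, consider $\int(m-X_u^i+\eta)^{-2}du$, stopped at time $T$ or when $X^i$ exceeds $m$. Its expectation from any state is at most $C\ell$, by the Itô–Tanaka formula for $\log((m-X^i)\wedge1+\eta)$. By Khasminskii's lemma, it exceeds $\ell^3$ with probability at most $2e^{-c\ell^2}$. Round $M^i_t$ up to a multiple of $\eta$, and take a union bound over the multiples within $\ell$ of $X^i_0$.

*Proof of* (ii). Take $T=1$, and combine (11), (12) and the step on the last instant. Since $\Gamma\le\eta^{-2}$, the first term of (11) contributes at most $C\eta$ over $t\le\eta^3$. At later times it is a function of $Y_t$ bounded by $C\eta^{-2}$. Use (i), with a larger $q$, to replace its $Q$-expectation by twice its $P$-expectation. □

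We must now estimate $E^P[G\mid\mathbf Y]$, where $\mathbf Y=(X_0,X_1,M_1)$. Let $\mu=\int_{|x|\le\ell}P_x\,dx$. Say that an event $A$ has *weight* $w$ if
$$\mu(A,\ \mathbf Y\in E)\le w\,\mu(\mathbf Y\in E)+\text{negligible},$$
uniformly in $E$. Equivalently, $P(A\mid\mathbf Y)$ exceeds $w$ by a function with negligible integral. The next lemma says that the data reveal little about where the path was at an intermediate time.

LEMMA 4. *Let $0<t<1$ and $0<r\le\infty$. Put $m=t\wedge(1-t)$, $\alpha=1\wedge(r/\sqrt m)$ and $\beta=1\wedge(\delta/\sqrt m)$. The event $\{|X_t|\le\delta,\ M_1^i-X_t^i\le r,\ i=1,2\}$ has a weight*
$$w\lesssim\beta^{d-2}(\alpha\wedge\beta)^2\alpha^{2\kappa-2}.$$

PROOF. Rescale so that $m=1$. By independence, we may treat the first two coordinates and each of the others separately. Condition on the path outside the window $(t-1,t+1)$ and on the maxima inside it. Let $x,z,y$ be the distances below these maxima at times $t-1,t,t+1$. Outside a negligible event they are at most $\ell$ in size.

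*One coordinate.* By (9), the conditional density of $z$ is proportional to a sum of two products $k^0k^1$. For $z\le2\ell$, each factor has logarithmic derivative in $z$ at least $-C\ell$. The density is therefore at most $C\ell$ for $z\le\ell$. This accounts for the factor $\beta^{d-2}$.

*The pair, near the corner.* Let $p$ be the kernel (2) at time $1$, in the coordinates of the quadrant, and let $D_i=\partial_{x_i}+\partial_{y_i}+\partial_{z_i}$. The conditional density of $z$ is proportional to
$$J(z)=D_1D_2[p(x,z)p(z,y)].$$
By the power series for $I_{m\kappa}$, the sum in (2) equals $U(w)U(\tilde w)$ times a smooth function of
$$|w|^2|\tilde w|^2,\qquad w^{\kappa(\rho_0)}\tilde w^{\kappa(\rho_0)},\qquad w^{\kappa(\rho_0)}\overline{\tilde w^{\kappa(\rho_0)}},$$
which is positive at the origin. Hence, for $|z|\le\ell^{-2}$,
$$p(x,z)p(z,y)=U(x)U(z)^2U(y)e^{\Phi}.$$
Here $\Phi$ varies by $O(1)$ with $z$, and
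$$|D_i\Phi|\lesssim1,\qquad|D_1D_2\Phi|\lesssim|x|^{-1}+|y|^{-1}+|z|^{-1}.$$

Take $r_0=\ell^{-C}$ with $C$ large. For $z_1,z_2\le r_0$, (3) shows that the terms of $J$ in which $\Phi$ is not differentiated are positive, and that their sum dominates the rest. Thus
$$J(z)\asymp c(x,y)\,U(z)^2\prod_{i=1,2}\Big(\frac1{x_i}+\frac1{y_i}+\frac1{z_i}\Big).$$
Now $z_i(1/x_i+1/y_i+1/z_i)$ increases with $z_i$, and $U^2/(z_1z_2)\le C|z|^{2\kappa-2}$. Comparing $J(z)$ with its integral over $[r_0/2,r_0]^2$ shows that the conditional density is $\lesssim|z|^{2\kappa-2}$.

On the part of our event where both $M^i_1-X^i_t\le r_0$, the point $z$ lies in a known set of area at most $C(\alpha\wedge\beta)^2$, and $|z|\le C\alpha$. This part therefore has the required weight.

*The pair, away from the corner.* This case arises only if $r>r_0$, so a weight $\lesssim\beta^2$ suffices. Suppose that $M^2_1-X^2_t>r_0$, the other case being symmetric. Use instead a window of half-length $r_0^2/\ell^4$, and condition on the path outside it and on the maximum of $X^1$ inside it. Then $X^1_t$ and $X^\perp_t$ are independent, with densities $\lesssim1$ as above.

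Up to a negligible event, the maximum of $X^2$ outside the window exceeds its value at the start of the window by $r_0/2$. This condition is determined by the conditioning. When it holds, so are the data of the pair, again up to a negligible event. This gives the weight. □

LEMMA 5. *We have $\int_{|x|\le\ell}\mathsf h^2(Y_1\mid X_0=x)\,dx\lesssim\varepsilon^2\delta^{d+\nu}+\delta^{d+7}$.*

PROOF. With Lebesgue initial measure, both laws of $\mathbf Y$ are invariant under exchange of $X_0$ and $X_1$. At the cost of a factor $2$, we may therefore restrict the Hellinger integral to
$$\mathcal E=\{|X_0|\le|X_1|,\ |X_0|\le\ell\}.$$

We use an elementary fact. If $|Q(E)-P(E)|\le\int_Ef\,dP+e$ for all $E$, then
$$\int_{\mathcal E}(\sqrt{dP}-\sqrt{dQ})^2\le2\int_{\mathcal E}f^2dP+4e.\tag{13}$$
This follows from $(\sqrt p-\sqrt q)^2\le2f^2p+2(|p-q|-fp)^+$. By Lemma 3(ii), it remains to show that $E^P[G\mid\mathbf Y]$ has norm $\lesssim\delta^{(d+\nu)/2}$ in $L^2(\mathcal E,\mu)$.

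Fix $t$, and put $\tau=1-t$. The integrand of $G$ is at most $C\sum_r1_{A_r}/(\bar r_1\bar r_2)$, where
$$A_r=\{|X_t|\le\delta,\ M^i_1-X^i_t\le r_i,\ i=1,2\},\qquad\bar r_i=r_i\wedge\sqrt\tau,$$
and $r_i$ runs over $\infty$ and the dyadic numbers in $[\eta,\sqrt\tau]$. There are $\lesssim1$ terms. Suppose $r_1\le r_2$. Take $m,\alpha,\beta,w$ from Lemma 4 with $r=r_2$, and put $\alpha_1=1\wedge(r_1/\sqrt m)$. Up to a negligible error, the conditional expectation of the term has squared norm at most
$$\Xi=w\,\mu(A_r\cap\mathcal E)/(\bar r_1\bar r_2)^2 .$$

With Lebesgue initial measure, $X_t$ is Lebesgue distributed, and the increments forward and backward from $t$ are independent Brownian motions. If $t\le1/2$, then (8) gives
$$\mu(A_r)\le C\delta^d\,\alpha_1\alpha^{\kappa-1}\,\bar r_1\bar r_2^{\,\kappa-1},$$
while $\bar r_1\ge\alpha_1\sqrt m$ and $\bar r_2\ge\alpha\sqrt m$.

If $t>1/2$, these last two inequalities are equalities. On $A_r\cap\mathcal E$ we also have $|X_0|\le\delta+\ell\sqrt m$, outside a negligible event. Apply (8) to the forward path and to the first $1/4$ unit of time of the backward path. The rest of the backward path has a bounded transition density, so up to a negligible error,
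$$\mu(A_r\cap\mathcal E)\lesssim\delta^d(\alpha_1\alpha^{\kappa-1})^2(\delta+\sqrt m)^d .$$

In both cases,
$$\Xi\lesssim\delta^dm^{-2}(\delta+\sqrt m)^\kappa\cdot\beta^{d-2}(\alpha\wedge\beta)^2\alpha^{4\kappa-6}.$$
The factor after the dot is at most $\max(\beta^d,\beta^{d+4\kappa-6})\le\beta^\nu$. Also $(\delta+\sqrt m)\beta\le2\delta$. Thus $\Xi\lesssim\delta^{d+\nu}m^{-2}$. Minkowski's inequality completes the proof, since $\int_{\eta^3}^{1-\tau_0}dt/m\le C\ell$. □

PROOF OF PROPOSITION 1. *Highs and lows.* Cut the day into $N=\lceil\ell^4\rceil$ equal blocks, and put $\xi_j=X_{j/N}$. Call a block *near* if it starts within $1/(2\ell)$ of the origin. Under both laws, outside a negligible event, each block has oscillation less than $1/(4\ell)$, and each coordinate has $|\xi^i_j|>1/\ell$ for some $j$.

Put $e_i(\xi)=-1$ if $\max_j\xi^i_j>1/\ell$, and $e_i(\xi)=1$ otherwise. In the first case no near block contains the high of asset $i$, and in the second no near block contains its low.

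For $e\in\{\pm1\}^d$, let $Z^e$ record $\xi$, the maxima of the $e_iX^i$ on each near block, and both extremes on each other block. Outside a negligible event, the day's record is a function of $Z^{e(\xi)}$. As every $Z^e$ contains $\xi$,
$$\mathsf h^2(Z^{e(\xi)})\le\sum_e\mathsf h^2(Z^e).$$

For fixed $e$, change $P$ into $Q$ one block at a time, and use the triangle inequality for $\mathsf h$. By reversibility, each block starts with density at most $K$. A block which is not near meets the perturbation with negligible probability. For a near block, reflect the coordinates according to $e$ and rescale time to $1$. This preserves the form of the two models, with $\pm\rho_0$ and $\delta\sqrt N$ in place of $\rho_0$ and $\delta$. Lemma 5 now gives the first bound.

*Openings and closes.* We use a negative Sobolev norm, as Nickl (2024) does in the isotropic model. Change variables so that $\sigma=I$. Fix $q=d+7$ and an integer $k\ge2q/s$. Let $T=1/k$ and $D=Q_T-P_T$. By Lemma 3(i), the kernel $|D|$ has mass $O(\delta^{s/2})$, and is at most $P_T$ plus a kernel of mass $O(\delta^q)$.

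Expand $Q_1-P_1=(P_T+D)^k-P_T^k$. The word $D^k$ has mass $O(\delta^q)$. Every other word contains $F=DP_T$ or its transpose. Up to mass $O(\delta^q)$, such a word is dominated by $P_{iT}|F|P_{jT}$ or its transpose, with $i+j=k-2$. By (13) and Cauchy–Schwarz, it suffices to prove
$$\iint F(x,y)^2/P_{2T}(x,y)\,dx\,dy\le C\varepsilon^2\delta^{d+4}.\tag{14}$$

Fix $y$. Then $F(\cdot,y)=v_T$, where $v_t=\int_0^tQ_{t-u}f_u\,du$ and $f_u=\mathcal KP_{T+u}(\cdot,y)$. The entries of $B(x/\delta)$ are $\delta^2$ times second derivatives of $\phi(x/\delta)$, up to sign. Two integrations by parts give
$$\|f_u\|_{H^{-2}}+\|\partial_uf_u\|_{H^{-2}}\le\Theta\equiv C\varepsilon\delta^{2+d/2}e^{-|y|^2/5T}.$$

Let $\mathcal A$ be the generator of $Q$. As $\varepsilon$ is small, $(1-\mathcal A)^{-1}$ is uniformly bounded from $L^2$ to $H^2$. By self-adjointness, it is also uniformly bounded from $H^{-2}$ to $L^2$. With $\psi_u=(1-\mathcal A)^{-1}f_u$, we have
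$$v_t=\psi_t-Q_t\psi_0+\int_0^tQ_{t-u}(\psi_u-\partial_u\psi_u)\,du,$$
so $\|v_t\|_2\le C\Theta$.

On $\{|x|>1/2\}$, $v$ solves the heat equation with zero initial value. Interior estimates give $|v|\le C\Theta$ on the unit sphere. The Gaussian bound for hitting that sphere then gives $|v_T(x)|\le C\Theta e^{-2|x|^2/5T}$ outside it. Since $|x-y|^2\le3|x|^2+\frac32|y|^2$, (14) follows. □

**4. Identification.** Here the coefficients may be unbounded, and (A1) and (A2) play no part.

THEOREM 3. *Consider two nonexplosive diffusions on $\mathbb R^d$ with locally Hölder coefficients and positive definite diffusion matrices. If $(H,L,S)$ has the same law under both for almost every opening, then their coefficients coincide.*

REMARK. Without highs and lows, even the sign of the correlation can be lost, as the following example of the classical aliasing kind shows. Take $b(x)=Ax$, with
$$A=-I+2\pi\begin{pmatrix}0&-c\\1/c&0\end{pmatrix},\qquad a=-(A+A^T).$$
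The correlation is $\pi(c-1/c)$, which can be any number in $(-1,1)$. Yet $e^A=e^{-1}I$ and the stationary covariance is $I$. So the close has law $N(e^{-1}O,(1-e^{-2})I)$ whatever the correlation.

PROOF OF THEOREM 3. We use eigenfunctions, as Hansen, Scheinkman and Touzi (1998) do in one dimension. For each open box $R$, the data determine the operator
$$T_Rf(x)=E_x[f(X_1);\ X_t\in R\text{ for all }t\le1].$$
The generator has a positive Dirichlet eigenfunction on $R$, with $\mathcal A\psi_R=-\lambda_R\psi_R$ [Berestycki, Nirenberg and Varadhan (1994)]. Then $T_R\psi_R=e^{-\lambda_R}\psi_R$. The kernel of $T_R$ is bounded and strictly positive, so by Jentzsch's theorem it has only one positive eigenfunction, up to a factor. The two generators therefore share $\psi_R$ and $\lambda_R$ for every box.

Fix $x_0$ and $R$. Rescale the eigenfunction of $x_0+\epsilon R$ to a function on $R$ with maximum $1$. The rescaled eigenvalues are bounded. So the functions are at most a constant times the mean exit time, and hence at most $C\operatorname{dist}(\cdot,\partial R)$. By Schauder estimates, a subsequence converges as $\epsilon\to0$, uniformly and in $C^2_{\rm loc}$. The limit $\psi$ is the principal eigenfunction on $R$ for both constant matrices $a(x_0)$ and $\tilde a(x_0)$, with a common eigenvalue.

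Let the $i$th side of $R$ have length $1$ and the others tend to infinity. The eigenvalue tends to $\pi^2a_{ii}(x_0)/2$, so the diagonals agree. Consequently,
$$\sum_{i\ne j}(a-\tilde a)_{ij}(x_0)\,\partial_i\partial_j\psi=0 .$$
As $R$ is convex, $\psi\in H^2\cap H^1_0$ [Grisvard (1985)]. Multiply by $z_kz_l$, with $k\neq l$, and integrate by parts twice. The boundary terms vanish, since they involve only $\psi$ and its tangential derivatives. We obtain $(a-\tilde a)_{kl}(x_0)\int\psi=0$. Thus $a=\tilde a$ everywhere.

It follows that $(b-\tilde b)\cdot\nabla\psi_R=0$ for every box. In the limit, $(b-\tilde b)(x_0)\cdot\nabla\psi=0$ on $R$. Since $\psi$ is positive inside $R$ and zero on its boundary, $b(x_0)=\tilde b(x_0)$. □

**5. Conclusions.** When correlation is an unknown Hölder function of the prices, and the openings satisfy (A1) and (A2), daily highs and lows improve on open–close data by a power of the sample size. The rate attained is set by the angle $\arccos(-|\rho|)$, and it comes from a ratio of two smoothed counts.

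Several limits should be noted. For two assets with $|\rho|>1/\sqrt2$, we have shown only that the optimal exponent lies between $s/(2s+2+\kappa)$ and $s/(2s+4\kappa-2)$. In the proof, the gap comes from days on which both extremes occur close together, well after the opening. We do not know whether such days can be exploited. The rate theorems do not cover $s\ge1$, or openings exactly equal to the previous close. Finally, the results are asymptotic and assume continuously monitored extremes, and we have not tested the estimator on market data.
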